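# Fitted gradient flows: local quadratic convergence of an interior-point method under an asymptotic Euler relation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moguerza and Prieto proved that their gradient flow interior-point method converges superlinearly on $C^3$ problems, under a rank condition, strict complementarity and second-order sufficiency. We modify the method so that the flow is fitted to function values and gradients, and we prove local Q-quadratic convergence without any of these hypotheses.

We assume instead that the gradients are Hölder continuous, that a growth condition and an error bound of some finite order hold at a KKT point, and that the data satisfy an asymptotic Euler relation there. No exponent has to be known. An accuracy $\varepsilon$ costs $o(\log(1/\varepsilon))$ evaluations. If the remainder in the relation decays like a power, each iteration uses a bounded number of evaluations. For every remainder, the count is optimal among deterministic methods up to a problem-dependent factor.

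The subproblems are assumed to be solved exactly. They are convex when the relation is generated by the gradient flow of a strictly convex quadratic, as it is in the original setting. Otherwise they are nonconvex polynomial problems.

**Key words.** interior-point methods – gradient flows – degenerate minimizers – Euler's identity – rate of convergence

## 1. Introduction

We study the rate at which an interior-point method can approach a local solution of

$$\begin{array}{rl}\min_x & f(x)\\ \text{s.t.} & c(x)=0\\ & x\ge 0,\end{array}\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable.

Moguerza and Prieto [17] search along the gradient flow of a quadratic model, a curve that ends at the Newton step. Their main theorem gives $\|w_{k+1}-w^*\|=o(\|w_k-w^*\|)$ for the primal-dual iterates. It requires three continuous derivatives, a Jacobian of full rank, strict complementarity and second-order sufficiency. It also assumes that the iterates converge and that the penalty parameter stays bounded. El-Bakry et al. [7] and Gould et al. [11] give sharper rates under similar regularity conditions.

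These conditions have been relaxed in several ways. Vicente and Wright [21] allow dependent constraint gradients. Wright [22] dispenses with constraint qualifications and strict complementarity, and Anitescu [1] works with quadratic growth and the Mangasarian–Fromovitz condition. Qi [19] replaces second derivatives by semismooth gradients. Izmailov and Kurennoy [13] treat Lipschitz gradients, through subproblems that still contain the nonlinear functions. Charisopoulos and Davis [3] solve semismooth equations under a linear error bound. Applied to (1), these results need Lipschitz gradients, together with quadratic growth or a linear error bound.

For flatter minimizers, Lee and Wright [15] combine Hölderian error bounds with second derivatives, and Gebken and Ulbrich [10] obtain superlinear rates from higher-order derivatives. Using first derivatives only, Davis et al. [5] reach a nearly linear rate under quartic growth.

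Our starting point is Euler's identity. If $h=x-x^*$, then near a nondegenerate unconstrained minimizer

$$\nabla f(x)^TMh=(1+o(1))\,(f(x)-f(x^*))\tag{2}$$

with $M=\frac12I$. The same relation holds for $f=|h_1|^{3/2}+h_2^6$, with $M=\operatorname{diag}(\frac23,\frac16)$. On this function Newton's method cycles in the first variable and converges linearly in the second. In both cases $Mh$ is the gradient of a convex quadratic whose flow ends at $x^*$. Moreover, (2) is linear in the unknowns $M$, $Mx^*$ and $f(x^*)$, so this flow can be fitted to first-order data.

We extend this idea to problem (1), and to polynomial vector fields. The resulting Theorem 1 admits any Hölder exponent for the gradients and any finite order of growth, which may differ between directions. It needs no convexity, constraint qualification or strict complementarity. We know of no earlier superlinear result with this scope. Unlike [3, 15], we require the primal solution to be isolated. The theorem concerns a modified algorithm, since that of [17] is not defined without second derivatives.

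Fitting Euler's identity with one scalar degree goes back to Jacobson and Oksman [14]. The accumulation of linear equations that the solution nearly satisfies also drives [3]. We always select the consistent model with the lowest predicted value, and we measure progress by determinants. Both devices come from online linear optimization, see Dani et al. [4] and Awerbuch and Kleinberg [2].

Section 2 presents the algorithm, and Section 3 explains how the flows are fitted. The convergence theorem is proved in Section 4. Section 5 verifies its hypotheses for three classes of problems and gives a matching lower bound.

## 2. The interior-point algorithm

Let $G=(f,c):\mathbb R^n\to\mathbb R^{m+1}$, with Jacobian $\nabla G$. An *evaluation* is the computation of $G$ and $\nabla G$ at one point. We write $\mathbf 1$ for the vector of ones, $e_0$ for the first unit vector of $\mathbb R^{m+1}$, and $X=\operatorname{diag}(x)$. Unmarked norms are Euclidean. For $w=(x,\lambda,z)$ let

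$$F(w)=\begin{pmatrix}\nabla f(x)-\nabla c(x)^T\lambda-z\\ c(x)\\ Xz\end{pmatrix},\qquad \theta(w)=\|F(w)\|,\qquad\theta_k=\theta(w_k).$$

All iterates satisfy $x_k,z_k>0$, so $\theta_k>0$. All evaluations take place at strictly positive points.

```
Find w_0 with θ_0 ≤ 1/2 by the safeguard; set q_0 = 2     Section 2.1
for k = 0, 1, 2, ...
    Run the trials in order, until one is accepted        Sections 3, 2.2.1
    if a trial is accepted
        Take its point and update the multipliers         Section 2.2.1
    else
        Use the safeguard to obtain θ_{k+1} ≤ θ_k/2       Section 2.1
    Update the exponent q_k                               Section 2.2.2
```

### 2.1. The safeguard

Theorem 1 does not depend on how the safeguard reaches its target. One choice is a barrier-penalty scheme [9], with the merit function and search curve of [17]. Fix the current multiplier $\hat\lambda$ and let

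$$L_A(x)=f(x)-\mu\sum_l\log x_l-\hat\lambda^Tc(x)+\frac\rho2\|c(x)\|^2,\qquad d_g=\nabla L_A(x).$$

Let $B$ have orthonormal columns spanning $d_g$ and any other directions of interest. Let $\tilde H$ be any symmetric matrix, kept bounded while $\mu$ and $\rho$ are fixed. Define

$$\gamma(t)=-B\Big(\int_0^te^{-s\tilde H}ds\Big)B^Td_g .$$

A search moves to $x+\gamma(t)$ for the first $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$x+\gamma(t)>0,\qquad L_A(x+\gamma(t))\le L_A(x)-\tfrac12t\|d_g\|^2.\tag{3}$$

Stage $i=1,2,\dots$ uses $\mu=1/\rho=2^{-i}$ and repeats this search until $\|d_g\|\le\mu$. It then forms $w=(x,\hat\lambda-\rho c(x),\mu X^{-1}\mathbf 1)$. The safeguard stops when $\theta(w)$ meets its target.

### 2.2. Updating the parameters

*2.2.1. The multipliers.* Put $\tau=\theta_k^{q_k^2}$. Each trial has a radius $r$, and may return a point $x^+>0$. Consider the closed convex sets

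$$\mathcal Z(t)=\{(\lambda,z):\ z\ge\tau^2\mathbf 1,\ \ \theta(x^+,\lambda,z)\le t\}.$$

The trial is accepted if

$$\operatorname{dist}\big((\lambda_k,z_k),\mathcal Z(\tau)\big)\le r.\tag{4}$$

In that case $x_{k+1}=x^+$, and $(\lambda_{k+1},z_{k+1})$ is the projection of $(\lambda_k,z_k)$ onto the larger set $\mathcal Z(\theta_k^{q_k})$. In particular $\theta_{k+1}\le\theta_k^{q_k}\le\theta_k^2$.

*2.2.2. The exponent.* Let $s_k=\|w_{k+1}-w_k\|$. If iterations $k-1$ and $k$ both accept a trial, we test

$$s_k\le\min\{s_{k-1}^2,\ \theta_k^{1/q_k}\}.\tag{5}$$

We set $q_{k+1}=q_k+1$ if this test fails, and $q_{k+1}=q_k$ in all other cases.

## 3. The computation of a new iterate

A trial is labelled by integers $(j,d,N)$. It uses the quantities

$$r=\theta_k^{1/j},\qquad \delta=\tau^{j},\qquad \eta=\delta^{j},\qquad \nu=\delta^{1/N}.\tag{6}$$

These are a radius, a target accuracy, an offset from the boundary and a relative tolerance for the fit.

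As in Facchinei et al. [8], a power of the residual identifies the active bounds. Let $\mathcal A=\{l:(x_k)_l\le2r\}$, and let $E$ consist of the columns of the identity with indices outside $\mathcal A$. Put

$$\bar x=EE^Tx_k,\qquad \mathcal B=\{y:\ y_{\mathcal A}=0,\ \|y-\bar x\|\le r\}.$$

Since $\eta\le r$, every $y\in\mathcal B$ satisfies

$$y\ge0,\qquad \|y+\eta\mathbf 1-x_k\|_\infty\le2r.\tag{7}$$

### 3.1. The models

A model is a triple $\zeta=(V,T,\ell)$, where $V:\mathbb R^n\to\mathbb R^n$ and $T:\mathbb R^n\to\mathbb R^{m+1}$ are polynomials in $x-\bar x$, and $\ell\in\mathbb R$. It stands for the relation

$$G(x)\approx\nabla G(x)V(x)+T(x)+\ell e_0 .$$

At a common zero of $V$ and $T$, the model therefore predicts a feasible point with objective value $\ell$.

We identify $\zeta$ with the vector of its $D$ coefficients, including $\ell$, and always require $\|\zeta\|_\infty\le1/r$.

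The family $\mathcal M_0$ consists of the models with

$$T=0,\qquad V(x)=E\big(HE^T(x-\bar x)+b\big),\qquad H=H^T\succeq rI,\qquad rH\succeq\|b\|I.\tag{8}$$

The flow $\dot x=-V(x)$ started at $\bar x$ is then $\bar x+EH^{-1}(e^{-tH}-I)b$. This has the form of the curve in [17], although $H$ is no longer a Hessian. Its end point $\bar x-EH^{-1}b$ is a zero of $V$ in $\mathcal B$.

For $d\ge1$, the family $\mathcal M_d$ consists of the models of degree at most $d$ for which $V$ and $T$ have a common zero in $\mathcal B$. All these families are compact.

### 3.2. Computing the step

The trial performs the following passes, for $i=1,\dots,6DN+1$.

1. Compute a solution $\zeta_i=(V_i,T_i,\ell_i)$ of
$$\min\{\ell:\ \zeta\in\mathcal M_d,\ \ \|R_l(\zeta)\|\le\nu\sigma_l\ \text{ for }l<i\}.\tag{9}$$
If (9) is infeasible, abandon the trial.
2. Let $y^i\in\mathcal B$ be a common zero of $V_i$ and $T_i$. Evaluate at $x^i=y^i+\eta\mathbf 1$, and define
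$$\sigma_i=\|G(x^i)-\ell_ie_0\|,\qquad R_i(\zeta)=\nabla G(x^i)V(y^i)+T(y^i)+\ell e_0-G(x^i).$$
3. If $\sigma_i\le\delta$, return $x^+=x^i$.

The trial is also abandoned if the passes run out. Each $R_i$ is affine in $\zeta$, and

$$\|R_i(\zeta_i)\|=\sigma_i.\tag{10}$$

For $d=0$, problem (9) is a semidefinite program in $O(n^2)$ variables. For $d\ge1$ it is a nonconvex polynomial problem in $(\zeta,y)$. Neither requires any evaluation. We assume throughout that subproblems are solved exactly.

### 3.3. The order of the trials

The admissible labels are those with

$$1\le j\le\sqrt{\log_2(1/\theta_k)},\qquad 0\le d\le j,\qquad N\in\{1,2,4,\dots\},\qquad\nu\le\tfrac12 .\tag{11}$$

There are finitely many of them. They are tried in increasing order of $2^jN$, in the manner of Levin's search [16], with ties broken arbitrarily. We call this the *general version* of the algorithm. The *convex version* uses only $d=0$.

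## 4. Properties of the search

We first check that the safeguard can fail only in the way usual for penalty methods.

**Lemma 1.** *Suppose that the points generated in a call of the safeguard are bounded. Then either the call ends, or these points accumulate at an infeasible stationary point of $\|c\|^2$ on $\{x\ge0\}$.*

*Proof.* Within a stage $L_A$ decreases, so the points stay in a compact subset of the open orthant. Near this set $\nabla L_A$ is uniformly continuous, and $\gamma(t)=-td_g+O(t^2\|d_g\|)$. Hence, while $\|d_g\|>\mu$, condition (3) holds for all $t$ below a fixed positive number. Each search lowers $L_A$ by a fixed amount, and the stage is finite.

At the end of a stage, $\theta(w)\le(1+\sqrt n)\mu+\|c(x)\|$. If the call never ends, $\|c(x)\|$ is therefore bounded away from zero at the ends of all late stages. Also,

$$\nabla c(x)^Tc(x)=\big(z+d_g-\nabla f(x)+\nabla c(x)^T\hat\lambda\big)/\rho ,$$

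with $z>0$ and $Xz=\mu\mathbf 1$. In the limit, $\nabla c^Tc\ge0$ and $X\nabla c^Tc=0$. □

For the local analysis, let $\bar w=(x^*,\bar\lambda,\bar z)$ be a KKT point of (1). Let $\mathcal A_*=\{l:x^*_l=0\}$, and let $E_*$ be the corresponding matrix $E$. Let $\Lambda$ be the polyhedron of all multipliers $(\lambda,z)$ at $x^*$. Write

$$h=x-x^*,\qquad f^*=f(x^*),\qquad \psi(x)=\max\{f(x)-f^*,\ \|c(x)\|\}.$$

A *modulus* is a nondecreasing function $\omega:[0,\frac12]\to[0,\frac12]$ with $\omega(t)\ge t$ and $\omega(t)\to0$ as $t\to0$. We make the following assumptions.

*B.1* For some $\beta\in(0,1]$, $\nabla G$ is Hölder continuous with exponent $\beta$ near $x^*$.

*B.2* For some $\kappa>0$ and $p\ge1$, all $w$ near $\bar w$ with $x,z\ge0$ satisfy
$$\kappa\|h\|^p\le\min\{\psi(x),\theta(w)\}.$$

*B.3* There are polynomial maps $V_*$ and $T_*$ vanishing at $x^*$, and a modulus $\omega$, such that all $x$ near $x^*$ with $x_{\mathcal A_*}=0$ satisfy
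$$\|\nabla G(x)V_*(x)+T_*(x)-(G(x)-G(x^*))\|\le\omega(\|h\|)\,\psi(x).$$

For the convex version we need the following special case.

*B.3c* Assumption B.3 holds with $T_*=0$ and $V_*(x)=E_*H_*E_*^Th$, where $H_*$ is symmetric and positive definite.

None of the objects in these assumptions is supplied to the algorithm. Let $d_*=0$ under B.3c. Otherwise let $d_*\ge1$ bound the degrees of $V_*$ and $T_*$. Put

$$a=\beta/p,\qquad j_*=\max\{\lceil3/a\rceil,d_*\},\qquad \zeta_*=(V_*,T_*,f^*).$$

The letter $C$ denotes positive constants that may change from line to line. In Lemmas 2–4, these constants and the required closeness to $\bar w$ are independent of $k$, $q_k$ and $N$.

The next result shows that a suitable trial includes the true model.

**Lemma 2.** *If $w_k$ is close enough to $\bar w$, then*

$$\|x_k-x^*\|+\operatorname{dist}((\lambda_k,z_k),\Lambda)\le C\theta_k^{a}.\tag{12}$$

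*For $j=j_*$, the left-hand side is at most $r^2$, and $\mathcal A=\mathcal A_*$, $x^*\in\mathcal B$ and $\zeta_*\in\mathcal M_{d_*}$.*

*Proof.* The set $\Lambda$ is defined by $\nabla f(x^*)-\nabla c(x^*)^T\lambda-z=0$, $z\ge0$, and $z_l=0$ for $l\notin\mathcal A_*$. By Hoffman's lemma [12], the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. For $w$ near $\bar w$ we have $z_l=O(\theta(w))$ when $l\notin\mathcal A_*$. So B.1 gives, for $x,z\ge0$,

$$\operatorname{dist}((\lambda,z),\Lambda)\le C(\theta(w)+\|h\|^\beta).\tag{13}$$

With B.2 this proves (12).

For $j=j_*$ and small $r$ we have $C\theta_k^a\le Cr^3\le r^2$. Thus $\mathcal A=\mathcal A_*$ and $\|\bar x-x^*\|\le r^2$. The coefficients of $\zeta_*$ in powers of $x-\bar x$ are bounded, so they are at most $1/r$ in absolute value. The point $x^*\in\mathcal B$ is a common zero of $V_*$ and $T_*$. Under B.3c we have $H=H_*$ and $\|b\|\le\|H_*\|r^2$, so (8) holds as well. □

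The central estimate comes next. Each unsuccessful pass multiplies a certain determinant by a large factor, and this determinant cannot become very large before the target is met.

**Lemma 3.** *Let $w_k$ be close enough to $\bar w$, and consider a trial $(j_*,d_*,N)$ with*

$$2\omega(2r)\le\nu\le(4D)^{-2}.\tag{14}$$

*The trial returns a point with $\psi(x^+)\le\delta$, and it is accepted.*

*Proof.* We show by induction that $\zeta_*$ is feasible for (9) at every pass. For the first pass this is Lemma 2. If it is feasible at pass $i$, then $\ell_i\le f^*$, and so

$$\psi(x^i)\le\max\{f(x^i)-\ell_i,\|c(x^i)\|\}\le\sigma_i.\tag{15}$$

Suppose that $\sigma_i>\delta$. Apply B.3 at $y^i$, which is within $2r$ of $x^*$, and use B.1 to pass from $y^i$ to $x^i$. As $G(x^*)=f^*e_0$, we get

$$\|R_i(\zeta_*)\|\le\omega(2r)\psi(x^i)+C\eta^\beta\le\tfrac12\nu\sigma_i+C\delta^3\le\nu\sigma_i.\tag{16}$$

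Here we used $j_*\beta\ge3$ and $\nu\sigma_i\ge\delta^2$. This completes the induction.

Now suppose that $\sigma_1,\dots,\sigma_L>\delta$. Write $R_i(\zeta)=A_i\zeta-G(x^i)$, where $\|A_i\|\le C$, and set

$$v_i=A_i^TR_i(\zeta_i)/\sigma_i^2 .$$

By (10), $\|v_i\|\le C/\delta$. By (10) and (16),

$$v_i^T(\zeta_i-\zeta_*)=\frac{R_i(\zeta_i)^T(R_i(\zeta_i)-R_i(\zeta_*))}{\sigma_i^2}\ge1-\nu\ge\frac12.\tag{17}$$

Let $\mathcal V_i$ consist of $v_1,\dots,v_i$ and of the $D$ coordinate vectors multiplied by $\nu r$. Both $\zeta_i$ and $\zeta_*$ are feasible for (9) at pass $i$, and their entries are bounded by $1/r$. Hence

$$|v^T(\zeta_i-\zeta_*)|\le2\nu\qquad\text{for all }v\in\mathcal V_{i-1}.\tag{18}$$

Let $\Delta_i$ be the largest absolute determinant of $D$ vectors from $\mathcal V_i$. Expand $v_i$ in a basis that attains $\Delta_{i-1}$. By (17) and (18), some coefficient has absolute value at least $1/(4D\nu)$. Replacing the corresponding basis vector by $v_i$ gives

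$$\Delta_i\ge\frac{\Delta_{i-1}}{4D\nu}\ge\nu^{-1/2}\Delta_{i-1},$$

where the last step uses (14).

We have $\Delta_0=(\nu r)^D$, and Hadamard's inequality gives $\Delta_L\le(C/\delta)^D$. Since $\nu\ge\delta$ and $\delta\le r^4$, for small $r$ we obtain

$$\delta^{-L/(2N)}=\nu^{-L/2}\le\Big(\frac{C}{\delta\nu r}\Big)^D\le\delta^{-3D}.$$

Thus $L\le6DN$. The trial returns a point, and $\psi(x^+)\le\delta$ by (15).

Finally, let $(\lambda',z')$ be the point of $\Lambda$ nearest to $(\lambda_k,z_k)$. By B.1,

$$\theta(x^+,\lambda',z'+\tau^2\mathbf 1)\le C(\|x^+-x^*\|^\beta+\tau^2).\tag{19}$$

By B.2, $\|x^+-x^*\|^\beta\le C\delta^a\le C\tau^3$, so the right-hand side is at most $\tau$. The multiplier in (19) lies within $r^2+\sqrt n\,\tau^2\le r$ of $(\lambda_k,z_k)$. Hence (4) holds. □

The algorithm does not know which label satisfies (14). The ordering of Section 3.3 limits the resulting loss to a constant factor.

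**Lemma 4.** *If $w_k$ is close enough to $\bar w$, iteration $k$ accepts a trial after at most*

$$Cq_k^2\,\frac{\log(1/\theta_k)}{\log\big(1/\omega(2\theta_k^{1/j_*})\big)}\tag{20}$$

*evaluations.*

*Proof.* Take $j=j_*$ and $d=d_*$. Let $N_*$ be the least power of two with $\delta^{1/N_*}\ge2\omega(2r)$. Since $\delta<2r\le\omega(2r)$, we have $N_*\ge2$. Minimality then gives $\nu^2=\delta^{2/N_*}<2\omega(2r)$. For small $\theta_k$, conditions (11) and (14) follow, and

$$N_*\le\frac{2\log(1/\delta)}{\log(1/(2\omega(2r)))}\le\frac{4j_*q_k^2\log(1/\theta_k)}{\log(1/\omega(2r))}.$$

By Lemma 3, this trial is accepted unless an earlier one is.

A trial $(j,d,N)$ uses at most $7DN\le C(j+1)^nN$ evaluations. The trials with $2^jN\le2^{j_*}N_*$ therefore use at most

$$C\sum_{j\ge1}(j+1)^{n+1}2^{j_*-j}N_*\le CN_*$$

evaluations in total. □

To state the main result, define

$$\mathcal I_\omega(\varepsilon)=\int_\varepsilon^{1/2}\frac{dt}{t\log(1/\omega(t))}.$$

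**Theorem 1.** *Assume B.1 and B.2. Assume also B.3 for the general version, or B.3c for the convex version. There is a neighborhood $U$ of $\bar w$ such that, if some iterate lies in $U$, the following statements hold.*

*(i) The safeguard is not called again, and $w_k$ converges to a KKT point $w^*=(x^*,\lambda^*,z^*)$.*

*(ii) $\|w_{k+1}-w^*\|=O(\|w_k-w^*\|^2)$.*

*(iii) An iterate with $\|w_k-w^*\|\le\varepsilon$ is reached after $O(\mathcal I_\omega(\varepsilon))=o(\log(1/\varepsilon))$ evaluations, as $\varepsilon\to0$.*

*(iv) If $\omega(t)=O(t^\alpha)$ for some $\alpha>0$, the number of evaluations per iteration is bounded, and the total in (iii) is $O(\log\log(1/\varepsilon))$.*

*The constants may depend on the problem and on the run.*

*Proof.* (i) Let $U_0$ be a closed ball about $\bar w$ on which B.1, B.2 and Lemmas 2–4 apply. If $w_k\in U_0$, some trial is accepted and $\theta_{k+1}\le\theta_k^2\le\theta_k/2$. By (4), there is a point $\tilde w_k=(x_{k+1},\tilde\lambda,\tilde z)$ with $\tilde z>0$ and $\theta(\tilde w_k)\le\tau$. Using also (7) and (11), we may choose it so that

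$$\max\{\|w_{k+1}-w_k\|,\ \|\tilde w_k-w_k\|\}\le Cr\le C\,2^{-\sqrt{\log_2(1/\theta_k)}}.$$

Starting from an index $k_0$, these bounds add up to at most

$$C\sum_{i\ge0}2^{-\sqrt{i+\log_2(1/\theta_{k_0})}},$$

which tends to zero with $\theta_{k_0}$. So if $U$ is small and $w_{k_0}\in U$, induction shows that all later $w_k$ and $\tilde w_k$ stay in $U_0$. The iterates form a Cauchy sequence. Its limit has zero residual, and its primal part is $x^*$ by B.2.

(ii) We claim that $q_k$ is eventually constant. Suppose instead that $q_k\to\infty$. Applying B.2 at $\tilde w_k$ gives $\|x_{k+1}-x^*\|\le C\tau^{1/p}$. Inequality (19) holds for any $x^+$ near $x^*$, and for large $k$ it yields

$$\theta(x_{k+1},\lambda',z'+\tau^2\mathbf 1)\le C\theta_k^{aq_k^2}\le\theta_k^{q_k}.$$

Thus $(\lambda',z'+\tau^2\mathbf 1)$ belongs to the set onto which the multipliers are projected. With (12) we obtain

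$$s_k\le C\theta_k^a\le C\theta_{k-1}^{aq_{k-1}}.$$

On the other hand, B.1 gives

$$\tfrac12\theta_{k-1}\le\|F(w_k)-F(w_{k-1})\|\le Cs_{k-1}^\beta .$$

These two estimates imply (5) for all large $k$. Then $q_k$ stops increasing, which is a contradiction.

Hence $q_k=q$ and (5) holds for all large $k$. From $s_{k+1}\le s_k^2$ and $s_k\to0$ we get $\|w_k-w^*\|=s_k(1+O(s_k))$. This proves (ii). It also shows that $\|w_k-w^*\|\le2\theta_k^{1/q}$ for large $k$.

(iii) Put $t_k=\theta_k^{1/(2\max\{j_*,q\})}$. For large $k$ we have

$$\|w_k-w^*\|\le t_k,\qquad 2\theta_k^{1/j_*}\le t_k,\qquad t_{k+1}\le t_k^2 .$$

By (20) and the monotonicity of $\omega$, the number of evaluations in iteration $k$ is at most

$$C\,\frac{\log(1/t_k)}{\log(1/\omega(t_k))}\le2C\int_{t_k}^{\sqrt{t_k}}\frac{dt}{t\log(1/\omega(t))}.\tag{21}$$

The intervals of integration have disjoint interiors. They lie in $[\varepsilon,\frac12]$ as long as $\|w_k-w^*\|>\varepsilon$. Summing gives the bound $O(\mathcal I_\omega(\varepsilon))$. The finitely many early iterations are absorbed, because $\omega(t)\ge t$ implies $\mathcal I_\omega(\varepsilon)\to\infty$. Since $\omega(t)\to0$, we also have $\mathcal I_\omega(\varepsilon)=o(\log(1/\varepsilon))$.

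(iv) In this case the left-hand side of (21) is bounded, and $\mathcal I_\omega(\varepsilon)=O(\log\log(1/\varepsilon))$. □

In particular, it suffices that $\bar w$ be an accumulation point of the iterates. As an iteration contains several evaluations, part (ii) should be read together with (iii) and (iv). These show that the fast rate does not come from regrouping the steps of a linearly convergent method.

## 5. Examples and analysis of the results

### 5.1. Problems that satisfy the assumptions

Throughout this subsection $\bar w$ is a KKT point. The first class contains the setting of [17].

**Proposition 1.** *Let $\nabla G$ be Lipschitz continuous near $x^*$ and directionally differentiable at $x^*$. Suppose that $\psi(x)\ge\kappa\|h\|^2$ for some $\kappa>0$ and all $x\ge0$ near $x^*$. Then B.1, B.2 and B.3c hold. If $G$ is $C^3$, we may take $\omega(t)=O(t)$.*

*Proof.* Put $J=\nabla G(x^*)$ and $e=\|h\|$. In finite dimensions, a Lipschitz map is approximated to within $o(e)$ by its directional derivative [20]. So $\nabla G(x)=J+P(h)+o(e)$, with $P$ positively homogeneous. Integration gives

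$$G(x)-G(x^*)=\tfrac12(\nabla G(x)+J)h+o(e^2).\tag{22}$$

The remainder is $O(e^3)$ for $C^3$ data.

On the subspace $\{h_{\mathcal A_*}=0\}$, let $h^\perp$ be the component of $h$ orthogonal to the kernel of the restriction of $J$. There $\nabla f(x^*)^Th=\bar\lambda^T\nabla c(x^*)h$, so

$$\|h^\perp\|\le C\|\nabla c(x^*)h\|\le C(\|c(x)\|+e^2)\le C\psi(x).$$

Take $V_*=\frac12(h+h^\perp)$. Then

$$\nabla G(x)V_*=\tfrac12(\nabla G(x)+J)h+O(e\,\psi(x)),$$

and (22) yields B.3c with the stated modulus.

It remains to bound $e^2$ by $\theta=\theta(w)$. Let $g$ and $g_*$ be the values of $\nabla f-\nabla c^T\lambda-z$ at $x$ and at $x^*$. We have $g_*=O(\theta+e)$, $\nabla c(x^*)h=O(\theta+e^2)$, and $z_lh_l=O(\theta)$ for every $l$. It follows that $\nabla f(x^*)^Th=O(\theta+e^2)$.

Fix $(\lambda^\circ,z^\circ)\in\Lambda$ such that the support $\mathcal S$ of $z^\circ$ contains the support of every other bound multiplier. This is possible by convexity. Then $(z^\circ)^Th=O(\theta+e^2)$. Since $h_{\mathcal S}\ge0$, we get $h_{\mathcal S}=O(\theta+e^2)$.

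Let $(\lambda',z')\in\Lambda$ be nearest to $(\lambda,z)$. By (13),

$$g_*^Th=(\lambda'-\lambda)^T\nabla c(x^*)h+(z'-z)_{\mathcal S}^Th_{\mathcal S}-\sum_{l\notin\mathcal S}z_lh_l=O(\theta+e^3).$$

Multiplying (22) by $(1,-\lambda^T)$ now gives

$$f(x)-f^*=\lambda^Tc(x)+\tfrac12(g+g_*)^Th+z^Th+o(e^2)=O(\theta)+o(e^2).$$

Thus $\kappa e^2\le\psi(x)\le C\theta+o(e^2)$, and B.2 holds with $p=2$. □

For $C^2$ data, second-order sufficiency implies the growth condition of Proposition 1. Indeed, suppose that $\psi=o(e^2)$ along a sequence with $h\to0$ and $h/e\to u$. Then $u$ is a critical direction. Expanding $f-\bar\lambda^Tc$ and using $\bar z^Th\ge0$ shows that the Hessian of the Lagrangian is nonpositive along $u$, a contradiction.

Consequently, at every solution covered by [17, Theorem 1], the convex version is locally Q-quadratic with a bounded number of evaluations per iteration. This remains true if the rank and strict complementarity assumptions are dropped.

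The second class allows a different order of growth in each direction. We write $t^M=e^{M\log t}$.

**Proposition 2.** *Assume B.1. Let $M$ be symmetric and positive definite, with the coordinate vectors indexed by $\mathcal A_*$ among its eigenvectors. Suppose that, uniformly over unit vectors $u$ with $u_{\mathcal A_*}\ge0$,*

$$\lim_{t\downarrow0}\frac{d}{dt}G(x^*+t^Mu)=(Q_f(u),Q_c(u)),\qquad\max\{Q_f(u),\|Q_c(u)\|\}\ge\kappa_0>0 .$$

*Then B.2 and B.3c hold. If the limit is approached at a power rate, $\omega$ can be bounded by a power.*

*Proof.* Every small $h\ne0$ with $h_{\mathcal A_*}\ge0$ equals $t^Mu$ for such a $u$, and $t^{\lambda_{\max}(M)}\le\|h\|\le t^{\lambda_{\min}(M)}$. With $Q=(Q_f,Q_c)$ we have

$$G(x)-G(x^*)=tQ(u)+o(t),\qquad \nabla G(x)Mh=t\frac{d}{dt}G(x^*+t^Mu)=tQ(u)+o(t).$$

Hence $\psi(x)\ge\kappa_0t/2$. This gives the growth condition, B.3c and the claim about $\omega$.

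The same identities give

$$f(x)-f^*=(\nabla f(x)-\nabla c(x)^T\lambda-z)^TMh+\lambda^Tc(x)+z^TMh+o(\psi(x)).$$

For $l\in\mathcal A_*$, $(Mh)_l$ is a fixed multiple of $x_l$. For the other indices, $z_l=O(\theta(w))$. So $\psi(x)\le C\theta(w)+o(\psi(x))$, which completes B.2. □

As an example, let $h=x-(0,1,1,1)$ and consider

$$\min\ h_1^2+|h_2|^{3/2}+2|h_3|^5-|h_4|^3\quad\text{s.t.}\quad |h_4|^3-|h_3|^5=0,\quad x\ge0 .$$

Proposition 2 applies with $M=\operatorname{diag}(\frac12,\frac23,\frac15,\frac13)$. The constraint gradient vanishes at the solution, and strict complementarity fails. The objective gradient is not Lipschitz, and there is no quadratic growth.

Each term may also be multiplied by a function that equals one at $x^*$ and has a Hölder gradient, even if it is nowhere twice differentiable. This leaves $Q$ unchanged. Theorem 1(iv) applies to the convex version on all these problems.

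The third class uses the polynomial models. Taking $K=0$ below, it includes every strict local minimizer of an analytic problem at which multipliers exist.

**Proposition 3.** *Let $x^*$ be a strict local minimizer, and let $G=S+K\circ g$ near $x^*$. Suppose that $S$ and $g$ are analytic, $g(x^*)=0$, and $\nabla g(x^*)$ has full row rank. Suppose that $K$ is semialgebraic, has a locally Hölder derivative, and satisfies $K(t^Wv)=tK(v)$ for all $t>0$, where $W$ is a positive diagonal matrix. Then B.1–B.3 hold with $\omega(t)=O(t)$.*

*Proof.* Assumption B.1 is clear. We use two facts about subanalytic sets and functions [6].

- Any point in the closure of such a set is the limit of a $C^1$ arc in the set.
- If $\varphi_1,\varphi_2$ are continuous and subanalytic on a compact subanalytic set, and $\varphi_2$ vanishes wherever $\varphi_1$ does, then $|\varphi_1|\ge\kappa|\varphi_2|^p$ for some $\kappa>0$ and $p\ge1$.

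Along a $C^1$ arc of KKT points, $\frac{d}{dt}f=\lambda^T\frac{d}{dt}c+z^T\dot x=0$. Since $x^*$ is strict, the first fact shows that all KKT points near $\bar w$ have $x=x^*$. Also, $\psi$ vanishes only at $x^*$ among nearby $x\ge0$. The second fact, with $\varphi_2=\|h\|$, gives B.2.

Differentiating the scaling law gives $\nabla K(v)Wv=K(v)$. Define the analytic maps

$$\tilde V=\nabla g^T(\nabla g\nabla g^T)^{-1}Wg,\qquad \tilde T=S-S(x^*)-\nabla S\,\tilde V .$$

They vanish at $x^*$ and satisfy $\nabla G\,\tilde V+\tilde T=G-G(x^*)$. Replace them by their Taylor polynomials of degree $d\ge p$. The error is $O(\|h\|^{d+1})=O(\|h\|\psi(x))$, which is B.3. □

### 5.2. A lower bound

The count in Theorem 1(iii) cannot be improved for any modulus, even in one variable and with higher derivatives available. The proof uses a resisting oracle, as in Nemirovski and Yudin [18].

**Proposition 4.** *There is an absolute constant $C$ with the following property. Let $\omega$ be a modulus. Consider a deterministic method that queries points $x^0,x^1,\dots$ and receives all derivatives of $f$ there. There is a strongly convex instance of (1) with $n=1$ and $m=0$, satisfying B.1, B.2 and B.3c with modulus $\omega$, on which*

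$$|x^i-x^*|\le\varepsilon\le\tfrac12\quad\Longrightarrow\quad \mathcal I_\omega(\varepsilon)\le C(i+1).$$

*Proof.* Fix a smooth $\phi$ supported in $(-1,1)$ with $\phi(t)=t$ on $[-\frac12,\frac12]$. Let $\Gamma=\max\{2,\|\phi''\|_\infty\}$. Start from $y_0=1$, $\delta_0=\frac12$ and $f_0(x)=\frac12(x-1)^2$. Given the query $x^i$, put

$$\nu_i=\frac{\omega(\delta_i/4)}{4\Gamma},\qquad y_{i+1}=y_i\pm\nu_i\delta_i,\qquad\delta_{i+1}=\tfrac12\nu_i\delta_i,$$

$$f_{i+1}(x)=f_i(x)\mp\nu_i\delta_i^2\,\phi\big((x-y_i)/\delta_i\big).$$

Choose the sign so that $|x^i-y_{i+1}|\ge2\delta_{i+1}$, and answer the query with $f_{i+1}$.

On $I_i=[y_i-\delta_i,y_i+\delta_i]$ we have $f_i'(x)=x-y_i$, and $I_{i+1}$ lies within $\delta_i/4$ of $y_i$. All later changes are supported in $I_{i+1}$. The answers are therefore those of the $C^1$ limit $f$. The common point $x^*$ of the intervals satisfies $f'(x^*)=0$ and $|x^i-x^*|\ge\delta_{i+1}$.

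Step $i$ alters the second derivative only where $\delta_i/2\le|x-y_i|\le\delta_i$. These sets are disjoint, and $|h|\ge\delta_i/4$ on the $i$th one. Hence $|f''-1|\le\frac18$ away from $x^*$, which gives strong convexity, B.1 and B.2. Also $|f''(x)-1|\le\omega(|h|)/4$ for $0<|h|\le\frac12$. Integrating,

$$\big|\tfrac12f'(x)h-(f(x)-f^*)\big|\le\tfrac14\omega(|h|)h^2\le\omega(|h|)\psi(x),$$

which is B.3c.

With $\omega_i=\omega(\delta_i/4)$, monotonicity gives

$$\mathcal I_\omega(\delta_{i+1}/4)-\mathcal I_\omega(\delta_i/4)\le\frac{\log(8\Gamma/\omega_i)}{\log(1/\omega_i)}\le1+\log_2(8\Gamma),$$

and $\mathcal I_\omega(\delta_0/4)\le2$. If $|x^i-x^*|\le\varepsilon$, then $\delta_{i+1}\le\varepsilon$, and the claim follows. □

This proof does not use $\omega(t)\to0$. It therefore applies to $\omega(t)=\max\{t,\omega_0\}$, for any small $\omega_0>0$. If the relative error in B.3 is merely small, no deterministic method can guarantee more than linear convergence per evaluation.

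## 6. Conclusions

Fitting the flow to an Euler relation extends fast local convergence to problems that lack second derivatives, quadratic growth, constraint qualifications and strict complementarity. Under B.1–B.3 the primal-dual iterates converge Q-quadratically. The number of evaluations has the optimal dependence on the remainder in the relation.

The result is asymptotic and assumes exact computation. Its constants can be large, and an iteration costs much more than the single factorization used in [17]. We report no numerical experiments. We also give no guarantee that the algorithm avoids saddle points when it starts far from a minimizer. Nonisolated minimizers and minimizers without multipliers are not covered.
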